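# A Tight Lower Bound for Multi-Objective Conflict-Based Search with Single-Agent Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multi-Objective Conflict-Based Search (MO-CBS) avoids the joint space of $N$ agents by planning for each one separately, but it starts from every combination of their Pareto-optimal paths. This article asks how much of that product can be removed. We consider all searches whose nodes constrain agents individually, whose splits lose no conflict-free solution, and which discard nodes by dominance. Fix $N$ and the number $M\ge2$ of objectives, and let costs be integers. We prove that the smallest such search has $O((\gamma\Delta^{M-1})^{N-1})$ leaves, where $\Delta$ is the spread of the Pareto-optimal front and $\gamma\le\Delta$ is the cost of resolving conflicts. This bound is attained on obstacle-free grids. On general graphs, the worst-case exponent $M(N-1)$ survives even if each node splits the team into two groups and plans exactly for both. Up to logarithms, it also survives approximation. If each node additionally solves every weighted-sum problem exactly for the whole team, some $n$-vertex graphs with costs in $\{1,2\}$ still require $\Omega(n^{(N-1)(M-1)/4})$ leaves. Plain joint-space search expands only $O(n^{N+M-1})$ labels on these graphs.

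**Note to Practitioners**—With one objective, a conflict that is cheap to resolve can be certified with few nodes, however large the map. With two objectives this can fail, even for robots that travel side by side across an empty floor. The guarantees here are worst-case. They suggest that improving the worst case requires reasoning about the team as a whole, for example by branching on its total cost.

## I. Introduction

Multi-Objective Multi-Agent Path Finding (MOMAPF) asks for all Pareto-optimal cost vectors of conflict-free paths for $N$ agents under $M$ objectives. Ren, Rathinam and Choset [1] introduced MO-CBS, which extends Conflict-Based Search (CBS) [2] to this problem. Their experiments show that the number $R$ of root nodes can far exceed the number of Pareto-optimal solutions. They propose better initialization, better conflict splitting and approximation as future work, and later algorithms pursue these directions [3]–[5].

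This article determines how far such changes can go while nodes constrain agents individually. We call a search of this kind a *box search* (Definition 2). It may use any sound splitting rule and an arbitrarily powerful low-level planner. All lower bounds below are unconditional, and all asymptotic statements are for fixed $N\ge2$ and $M\ge2$.

1. **The exact worst case.** The smallest box search has $O((\gamma\Delta^{M-1})^{N-1})$ leaves, and this is tight on obstacle-free grids (Theorems 1 and 2). With costs in $\{1,2\}$, every box search can need $\Omega(R^{1-1/N})$ leaves although the front has only $O(R^{1/N})$ points.
2. **Sub-teams and approximation.** On general graphs, exact planning for two complementary groups leaves the exponent at $M(N-1)$. Exact planning for all teams of at most $k<N$ agents leaves at least $M(N-k)$. Up to logarithms, the same exponents apply to $1/\varepsilon$ in approximate search (Theorem 3).
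3. **Weighted sums.** Adding a free optimal single-objective solver for all $N$ agents to the two-group bound still leaves an exponent of at least $(N-1)(M-1)/4$ (Theorem 4). We do not know whether this constant is optimal.

In box search the numbers of agents and objectives therefore multiply in the exponent, whereas in joint-space search they add.

Sec. II discusses earlier work and Sec. III fixes notation. Sec. IV defines box search, Sec. V gives the instances, and Sec. VI introduces stronger pruning rules. Sec. VII contains the proofs, Sec. VIII evaluates the bounds, and Sec. IX concludes.

## II. Related Work

### A. Multi-Objective Path Planning

A single agent can have exponentially many Pareto-optimal paths [6], and computing its front in output-polynomial time is impossible unless P = NP [7]. Our bounds have a different source: they already hold with costs in $\{1,2\}$, and they treat low-level planning as free. We use label setting [8] as a baseline and geometric rounding [9] for the approximate upper bound.

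### B. Multi-Agent Path Finding

Gordon, Filmus and Salzman [10] give upper bounds on the tree size of single-objective CBS. Exponential examples are known for its standard splitting rule, and symmetry and mutex reasoning were designed to remove them [11], [12]. Pairwise heuristics reduce the tree further [13]. For MOMAPF, cost splitting [3] and binary branching [4] reduce duplicated work, and approximate variants appear in [4], [5]. We know of no earlier lower bound that holds for all sound splitting rules.

Several ideas are borrowed. Enumerating the agents' costs separately, as in Theorem 1, comes from the increasing cost tree [14] and cost splitting [3]. Theorem 2 uses the fooling-set method of communication complexity [15]. The encoding in Theorem 3 follows the satisfiability coding lemma [16]. Theorem 4 hides non-lattice points from convex bounds, in the spirit of Jeroslow [17].

## III. Problem Formulation

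We use the model of [1] with integer costs. The agents $I=\{1,\dots,N\}$ move in an undirected graph $G=(V,E)$, with a self-loop at each vertex for waiting. Each edge has a cost in $\mathbb Z_{>0}^M$, shared by all agents. A *path* $\pi^i$ is a walk from the start of agent $i$ to its destination, where the agent then stays at no cost. Its cost is $g(\pi^i)$.

A *joint path* $\pi=(\pi^1,\dots,\pi^N)$ costs $g(\pi)=\sum_i g(\pi^i)$. It is a *solution* if no two agents occupy one vertex at the same time or swap along an edge. We assume that a solution exists.

Vectors are compared componentwise. We write $\mathbf 1$ for the all-ones vector, $e_m$ for a unit vector, $u_m=e_m-e_M$, and $\|y\|$ for the sum of the entries of $y$. Let $\mathcal C^*$ be the Pareto-optimal front, let $\Gamma$ be the largest entry of any vector in it, and put
$$\mathcal U=\{y\in\mathbb R^M: y\ge c\text{ for some }c\in\mathcal C^*\}.$$

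Let $\ell^i_m$ be the least cost of agent $i$ in objective $m$ when it is alone, and let $\ell=\sum_i\ell^i$. Two parameters describe an instance.

- The *spread* $\Delta$ is the least positive integer with $c\le\ell+\Delta\mathbf 1$ for all $c\in\mathcal C^*$.
- The *conflict overhead* $\gamma$ is the least positive integer with $g(\pi)+\gamma\mathbf 1\in\mathcal U$ for every joint path $\pi$, conflict-free or not.

Since $g(\pi)\ge\ell$, we have $\gamma\le\Delta$.

## IV. A Brief Review of MO-CBS

### A. Constraints and Boxes

A constraint of MO-CBS restricts one agent, so each node stands for a product set.

**Definition 1 (Box).** A *box* is a set $X=X^1\times\dots\times X^N$, where $X^i$ is an arbitrary set of paths of agent $i$. Its *bound set* is
$$B(X)=\{y: y\ge g(\pi)\text{ for some }\pi\in X\}.$$
The box is *closed* if $B(X)\subseteq\mathcal U$. A *certificate* is a family of closed boxes whose union contains every solution.

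### B. Two Level Search

MO-CBS creates a root for each combination of cost-unique Pareto-optimal individual paths. To expand a node, it selects a conflict and constrains either agent. It then creates a child for each cost-unique Pareto-optimal path of the constrained agent. A node is not expanded if it is conflict-free or if a known solution costs no more.

**Definition 2 (Box search).** A run is a *box search* if its high-level nodes form a finite acyclic graph and can be assigned boxes such that:

1. every solution lies in the box of a root;
2. every solution in the box of an expanded node lies in the box of one of its children;
3. the box of every unexpanded node, called a *leaf*, is closed.

Nodes that are filtered on generation count as leaves.

**Lemma 1.** The leaves of a box search form a certificate. Every terminating run of MO-CBS, with or without tree-by-tree expansion, is a box search.

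*Proof.* Conditions 1 and 2 lead each solution from a root to a leaf. For a node of MO-CBS with paths $\pi$, let $X^i$ consist of the paths that obey its constraints and cost at least $g(\pi^i)$. The low-level search returns a complete front, which gives condition 1. It also gives condition 2, because every solution obeys one of the two new constraints. At a leaf, $g(\pi)\in\mathcal U$, which gives condition 3. ∎

Cost splitting [3] is a box search whose boxes are its sets of compatible paths. So is binary branching [4], whose boxes are the sets of paths obeying a node's constraints. The definition also admits sound symmetry and mutex splits. Our lower bounds use only solutions with the fewest possible steps, so a finite time horizon does not affect them.

The definition excludes splits that drop solutions. It also excludes constraints that couple agents, such as a bound on their total cost.

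## V. Hard Instances

In both families below, a path is *direct* if it has the fewest possible steps. A joint path is direct if all its paths are.

### A. Convoy Grids

Fix integers $K\ge1$ and $0\le J\le K$. Put $r=(M-1)K+J$ and $L=Nr$. The map is the obstacle-free four-connected grid on
$$\{1,\dots,L+N\}\times\{-N,\dots,L-1\}.$$
Agent $i$ travels from $(i,-i)$ to $(L+i,L-i)$, so a direct path has $2L$ steps.

For $j=0,\dots,r-1$, the edge from $(Nj+N,Nj)$ to $(Nj+N+1,Nj)$ is *special*. Let $\beta=(NJ+1)\mathbf 1+e_M$. The costs are as follows.

- Ordinary edges and self-loops cost $\beta$.
- For each $1\le m<M$, there are $K$ special edges of *type $m$*, with cost $\beta+u_m$.
- The remaining $J$ special edges have *type 0* and cost $\beta-\mathbf 1$.

For $J=0$, all cost entries lie in $\{1,2\}$.

### B. Roads

A *road* is a sequence of *stages*. Each stage consists of disjoint paths of equal length, called *lanes*. The end of every lane is adjacent to the beginning of every lane of the next stage. The $N$ starts are separate vertices adjacent to the beginning of every lane of the first stage. The $N$ destinations are attached to the last stage in the same way.

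Every edge and self-loop costs $\beta$, and some lanes charge an additional *toll*. Two direct paths conflict exactly when they share a lane. There are two kinds of stage.

- An *exchange stage* for a pair $i<j$ has $N$ lanes. Only lane $i$ is tolled.
- A *free stage* has $2N$ lanes. Lanes $N+1,\dots,2N$ each charge the same toll.

Let $q\ge2$ be a power of two, $Q=Nq$ and $\Lambda=\binom N2$. The table lists one stage per toll, in any order. Here $0\le a<\log_2q$. The index $m$ runs over $1,\dots,d$, where $d=M$ for $\mathcal R_1$ and $d=M-1$ otherwise.

| Road | $\beta$ | Exchange tolls, for each pair | Free tolls | Vertices |
|---|---|---|---|---|
| $\mathcal R_1$ | $N^2q\mathbf 1$ | $2^ae_m$ | none | $\Theta(\log q)$ |
| $\mathcal R_2$ | $\mathbf 1+e_M$ | $q-1$ copies of $u_m$ | none | $\Theta(q)$ |
| $\mathcal R_3$ | $\mathbf 1+e_M$ | $q-1$ copies of $u_m$ | $q-1$ copies of $Qu_m$ | $\Theta(q^2)$ |
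| $\mathcal R_4$ | $3Qq\mathbf 1$ | $2^au_m$ | $2^aQu_m$ | $\Theta(\log q)$ |

Lanes are single edges, except in the free stages of $\mathcal R_3$. Those lanes have $Q$ edges, over which the toll is spread evenly. Thus $\mathcal R_2$ and $\mathcal R_3$ have costs in $\{1,2\}$. In every instance of this section, all cost entries are within a factor of two of each other.

In a *standard solution*, agent $i$ always uses lane $i$, with two exceptions. Agents $i$ and $j$ may swap lanes in an exchange stage for their pair, and agent $i$ may use lane $N+i$ in a free stage. Where a toll has $q-1$ copies, each such option must be taken on an initial segment of the copies.

Standard solutions correspond bijectively to pairs $(f,z)$:

- The *link* $f_{ij}\in\{0,\dots,q-1\}^d$ counts the toll units that $j$ takes over from $i$.
- The vector $z^i\in\{0,\dots,q-1\}^d$ counts the free tolls paid by $i$, in units of $Q$. Without free stages, $z=0$.

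The path of agent $i$ depends only on $z^i$ and the links at $i$. Put
$$t^i=\sum_{j<i}f_{ji}-\sum_{j>i}f_{ij},\qquad s=\sum_iz^i.$$
Let $\varphi(v)=v$ on $\mathcal R_1$, and $\varphi(v)=\sum_mv_mu_m$ on the other roads. Agent $i$ pays a fixed vector plus $\varphi(t^i+Qz^i)$. Since $\sum_it^i=0$, the total cost is $c_0+Q\varphi(s)$ for a fixed vector $c_0$.

## VI. Variants of the Framework

Each variant replaces $B(X)$ by a smaller set in the definition of a closed box. This can only reduce the size of a smallest certificate.

### A. Team Bounds

Let $\mathcal T$ be a family of teams $T\subseteq I$ that covers $I$. It may differ from box to box. Let $B_{\mathcal T}(X)$ consist of all sums $\sum_iy^i$ with the following property: for each $T\in\mathcal T$, there are mutually conflict-free paths $\pi^i\in X^i$, $i\in T$, with $g(\pi^i)\le y^i$.

This is a *$k$-team bound* if all teams have at most $k<N$ agents. It is a *split bound* if $\mathcal T$ partitions $I$ into two nonempty groups. Taking all pairs as teams is at least as strong as the pairwise heuristics of [13]. Split bounds cover any merging into meta-agents that stops short of the whole team.

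### B. Weighted-Sum Bounds

An optimal single-objective solver for all $N$ agents, run with every weight vector, provides
$$W(X)=\{y:\ \lambda\cdot y\ge\inf\{\lambda\cdot g(\pi):\pi\in X\text{ is a solution}\}\text{ for all }\lambda\ge0\}.$$
This set is convex and contains the cost of every solution in $X$. With both tools available, $X$ is closed if $B_{\mathcal T}(X)\cap W(X)\subseteq\mathcal U$.

### C. Approximation

A box is *$\varepsilon$-closed* if $(1+\varepsilon)y\in\mathcal U$ for every $y$ in its bound set. An *$\varepsilon$-certificate* covers all solutions by such boxes. This models pruning by approximate dominance, as used in [4], [5].

## VII. Analysis

### A. The Upper Bound

**Theorem 1.** Every instance with $M\ge1$ has a certificate with at most
$$N-1+\bigl(M\gamma(\Delta+1)^{M-1}\bigr)^{N-1}$$
boxes. For $\varepsilon>0$, it has an $\varepsilon$-certificate with at most $(2+\log_{1+\varepsilon}\Gamma)^{M(N-1)}$ boxes.

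*Proof.* For a path $\rho$ of agent $i$, let $h(\rho)=\min(g(\rho)-\ell^i,\Delta\mathbf 1)$, taken componentwise. Every $c\in\mathcal C^*$ satisfies $c\le\ell+\Delta\mathbf 1$. Hence
$$g(\pi)\in\mathcal U\iff\ell+\sum_ih(\pi^i)\in\mathcal U.\tag{1}$$

Call $\rho$ *wasteful* if the same agent has a path $\rho'$ with $h(\rho)\ge h(\rho')+\gamma\mathbf 1$. Then no entry of $h(\rho')$ is truncated, so $g(\rho)\ge g(\rho')+\gamma\mathbf 1$. By the definition of $\gamma$, the box in which agent $i$ is wasteful and the other agents are unrestricted is closed. Take this box for each $i<N$.

At most $M(\Delta+1)^{M-1}$ lines parallel to $\mathbf 1$ meet $\{0,\dots,\Delta\}^M$. On each line, the non-wasteful paths of one agent take at most $\gamma$ values of $h$. For each choice of such values for agents $1,\dots,N-1$, form a box that fixes these values. Let its last factor contain the paths for which the right side of (1) holds. These boxes are closed and cover the remaining solutions.

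For the second claim, let $h(\rho)$ be $\min(g(\rho),\Gamma\mathbf 1)$ with each positive entry rounded down to a power of $1+\varepsilon$. Every solution satisfies $(1+\varepsilon)\sum_ih(\pi^i)\in\mathcal U$. Fix $h$ for the first $N-1$ agents and impose this condition on the last. ∎

A certificate is itself a box search consisting only of roots. The boxes above depend on the front, so Theorem 1 describes the best possible search and does not give an algorithm for finding it.

### B. Obstacle-Free Grids

**Lemma 2.** A convoy grid has the following properties.

(a) For any assignment of all special edges to agents, there is a direct solution in which each agent uses exactly the special edges assigned to it.

(b) The cost of a path with $2L+k$ steps is the cost of a direct path plus $k$ edge costs.

(c) The solutions in (a) are Pareto-optimal. Suppose a direct joint path has cost in $\mathcal U$ and traverses edges of type $m$ a total of $a_m$ times. Then $a_0\le J$, and if $a_0=J$ then $a_m\le K$ for all $m\ge1$.

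*Proof.* (a) Let $\rho$ be an east-north path through the points $(Nj,Nj)$, $j=0,\dots,r$. Agent $i$ follows $\rho+(i,-i)$, so the agents never conflict. If special edge $j$ is assigned to $i$, route $\rho$ over the edge from $(Nj+N-i,\,Nj+i)$ to $(Nj+N-i+1,\,Nj+i)$. This edge lies in the square between $(Nj,Nj)$ and $(Nj+N,Nj+N)$, and its translate by $(i,-i)$ is special edge $j$.

A direct path is on the line $x+y=t$ at time $t$. Hence each special edge is used at most once in any direct solution.

(b) Let $S$ be the set of special edges that the path uses. It uses at least $2L$ distinct edges, so it takes at least $2L-|S|$ ordinary steps. That many ordinary steps, together with one traversal of each edge of $S$, cost the same as a direct path whose special edges are $S$. Such a path exists by (a), since $N\ge2$.

(c) A direct joint path costs
$$2LN\beta+\sum_{m\ge1}a_mu_m-a_0\mathbf 1,\qquad a_0\le NJ.$$
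Its entry sum is therefore $2LN\|\beta\|-Ma_0$. Every edge cost has entry sum greater than $MNJ$. By (b), every non-direct joint path has entry sum greater than $2LN\|\beta\|$, so it cannot weakly dominate a direct one.

Direct solutions have $a_0\le J$ and $a_m\le K$. The solutions in (a) thus minimize the entry sum and are Pareto-optimal. A direct joint path with cost in $\mathcal U$ is weakly dominated by a direct solution, and comparing entry sums gives $a_0\le J$. If $a_0=J$, the two sums agree, so the two cost vectors are equal. The $u_m$ are linearly independent, which gives $a_m\le K$. ∎

**Theorem 2.** The convoy grid has $\gamma=O(J+1)$ and $\Delta=O(K)$. Every certificate for it has at least
$$\binom{J+N-1}{N-1}\binom{K+N-1}{N-1}^{M-1}=\Omega\bigl((\gamma\Delta^{M-1})^{N-1}\bigr)$$
boxes.

*Proof.* For each type, choose how many of its special edges each agent receives. The displayed product counts these choices. For each choice, select one solution from Lemma 2(a).

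Suppose two selected solutions lie in one closed box. Some agent has different counts in the two. Exchanging its two paths gives two direct joint paths in the box, with total counts $(J,K,\dots,K)\pm\delta$ for some $\delta\ne0$. If $\delta_0\ne0$, one of them has $a_0>J$. Otherwise, one has $a_0=J$ and some $a_m>K$. Both cases contradict Lemma 2(c), so each box contains at most one selected solution.

It remains to bound the parameters. By Lemma 2(b), every joint path costs at least as much as a direct one. Let agent $i$ wait $i-1$ steps before following its direct path. The agents then occupy different lines $x+y=t$, except at their own endpoints. This gives a solution, so $\gamma\le\binom N2(NJ+2)$.

By Lemma 2(b) again, any $c\in\mathcal C^*$ is the cost of a direct joint path plus a sum $v$ of edge costs. Some entry of $v$ is at most $\gamma$, since otherwise $c$ would be dominated. The entries of $v$ are within a factor of two, so $v\le2\gamma\mathbf 1$. A direct path of agent $i$ costs at most $\ell^i+r\mathbf 1$. Hence $\Delta\le Nr+2\gamma=O(K)$. ∎

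**Corollary 1.** For $J=0$, the costs lie in $\{1,2\}$ and $\gamma=O(1)$. MO-CBS has $R=(K+1)^{N(M-1)}$ roots and $|\mathcal C^*|=O(R^{1/N})$. Every box search has $\Omega(R^{1-1/N})$ leaves.

*Proof.* By Lemma 2, the front of each agent consists of the $(K+1)^{M-1}$ costs of its direct paths. The set $\mathcal C^*$ is an antichain in a cube of side $\Delta$, so it has at most $(\Delta+1)^{M-1}$ points. Now apply Theorem 2. ∎

**Remark.** Skipping the roots that would be filtered does not rescue MO-CBS here. At least a quarter of them have $a_1>K$, and by Lemma 2(c) these can never be filtered.

### C. Team Bounds and Approximation

**Lemma 3.** The roads have the following properties.

(a) On $\mathcal R_1$, we have $\mathcal C^*=\{c_0\}$. On $\mathcal R_2$, the vector $c_0+\varphi(v)$ lies in $\mathcal U$ only if $v=0$. On $\mathcal R_3$ and $\mathcal R_4$, it lies in $\mathcal U$ only if $v\in Q\mathbb Z^d$.

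(b) Let standard solutions $x$ and $x'$ agree on all links from $i$ to the other members of a team $T$. Replacing the path of $i$ in $x$ by its path in $x'$ creates no conflict within $T$.

(c) Fix a rooted spanning tree on $I$. The links outside the tree and the vectors $t^i$ of the non-root agents determine $f$.

*Proof.* (a) A direct solution fills all lanes of every exchange stage. Its cost is therefore $c_0$ if there are no free stages, and lies in $c_0+\varphi(Q\mathbb Z^d)$ otherwise. On $\mathcal R_1$, one extra step costs more in each objective than all tolls together. On the other roads, all edge costs have the same entry sum, so non-direct solutions have entry sum greater than $\|c_0\|$. Comparable vectors with equal entry sums coincide, and $\varphi$ is injective.

(b) In standard solutions, agents $i$ and $j$ can use a common lane only in the exchange stages of their own pair. For $j\in T$, the two solutions agree on those stages.

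(c) Work from the leaves to the root. The vector $t^i$ and all other links at $i$ determine the link to its parent. ∎

**Theorem 3.** The road $\mathcal R_1$ has $\gamma=\Delta=\Lambda(q-1)$ and $\Gamma=\Theta(q\log q)$. For $0\le\varepsilon\le1/\Gamma$, every $\varepsilon$-certificate for it has $\Omega(q^{Mp})$ boxes, where $p=N-1$ for split bounds and $p=N-k$ for $k$-team bounds.

*Proof.* An agent on its own can avoid all tolls, while $c_0$ includes each toll once. This gives the parameters.

Let $X$ be $\varepsilon$-closed under $B_{\mathcal T}$, and let $F$ be the set of standard solutions in $X$. We claim that for every $x\in F$, agent $i$ and objective $m$, some team $T(i,m)\in\mathcal T$ containing $i$ has this property:

> Among the members of $F$ that agree with $x$ on the links from $i$ to $T(i,m)$, the solution $x$ minimizes $t^i_m$.

Suppose not. Then each team $T\ni i$ has a witness $x_T\in F$ that agrees with $x$ on those links and has smaller $t^i_m$. Let $y^i$ be the componentwise maximum of the costs of agent $i$ in these witnesses. For $j\ne i$, let $y^j$ be the cost of agent $j$ in $x$.

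Teams without $i$ meet these budgets using $x$. Teams with $i$ meet them by Lemma 3(b). Hence $y=\sum_jy^j\in B_{\mathcal T}(X)$. But $y_m\le c_{0,m}-1$, so $(1+\varepsilon)y_m<c_{0,m}$. This contradicts Lemma 3(a) and proves the claim.

Given a rooted spanning tree on $I$, call $(i,m)$ *forced* if $i$ is not the root and no tree edge joins $i$ to a member of $T(i,m)$. Some tree has at least $Mp$ forced pairs:

- For a split bound, take a tree whose edges all cross the split. All $M(N-1)$ non-root pairs are forced.
- For a $k$-team bound, take a star with a uniformly random center. The pair $(i,m)$ is forced when the center lies outside $T(i,m)$. The expected number of forced pairs is at least $NM\cdot(N-k)/N$.

Encode $x$ by the following data:

1. the teams $T(i,m)$ and the rooted tree, with $O(1)$ possibilities;
2. the links outside the tree, with $q^{M(\Lambda-N+1)}$ possibilities;
3. the unforced values $t^i_m$ of non-root agents, with at most $(Nq)^{M(N-1-p)}$ possibilities.

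Given $F$, each forced value is recovered as the minimum in the claim, because the relevant links lie outside the tree. Lemma 3(c) then recovers $x$. Thus $|F|=O(q^{M(\Lambda-p)})$. A certificate must cover all $q^{M\Lambda}$ standard solutions, which proves the bound. ∎

For split bounds and $\varepsilon=0$, this matches Theorem 1. For $\varepsilon=1/\Gamma$, the smallest $\varepsilon$-certificate with split bounds has size $\varepsilon^{-M(N-1)}$ up to logarithmic factors.

### D. Weighted Sums

Theorem 3 is not enough against weighted-sum bounds, because $W$ alone certifies a one-point front. The free stages remove this weakness. A box that pins down the team's cost turns out to be small, and a large box that does not pin it down has a bound set reaching between the points of the front.

**Theorem 4.** Let every box use a split bound.

(a) Every certificate for $\mathcal R_2$ has at least $q^{(N-1)(M-1)}$ boxes.

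(b) Even with weighted-sum bounds in addition, every certificate for $\mathcal R_3$ or $\mathcal R_4$ has $\Omega(q^{(N-1)(M-1)/2})$ boxes.

*Proof.* Fix a closed box $X$, and let $F$ be its set of standard solutions. Assume $F$ is nonempty. Choose a spanning tree whose edges all cross the split of $X$, with root $i_0$. Let $w$ denote the links outside the tree. These include all links within either group.

Suppose $x,x'\in F$ have the same $w$ and the same $z^i$. Replace the path of agent $i$ in $x$ by its path in $x'$. Lemma 3(b) gives
$$g(x)+\varphi\bigl(t^i(x')-t^i(x)\bigr)\in B_{\mathcal T}(X).\tag{2}$$

(a) By (2) and Lemma 3(a), the value of $w$ determines every $t^i$ within $F$. By Lemma 3(c), it determines $f$. Hence $F$ contains at most $q^{d(\Lambda-N+1)}$ of the $q^{d\Lambda}$ standard solutions.

(b) We first show that, within $F$, the triple $(w,z^i,s-t^i)$ determines both $s$ and $t^i$. If $x$ and $x'$ share this triple, put
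$$v=s(x')-s(x)=t^i(x')-t^i(x).$$
The point in (2) is then
$$g(x)+\varphi(v)=g(x)+\tfrac1Q\bigl(g(x')-g(x)\bigr).$$
It lies in $W(X)$ by convexity, and hence in $\mathcal U$ because $X$ is closed. Lemma 3(a) gives $v\in Q\mathbb Z^d$. Every entry of $v$ has absolute value at most $(N-1)(q-1)<Q$, so $v=0$.

Now draw $(f,z)$ uniformly from $F$. Let $H$ denote Shannon entropy, and put $D=d\log q$ and $\sigma_i=H(s\mid w,z^i)$. The vector $s-t^i$ takes at most $(2Nq)^d$ values. By the previous paragraph, $H(s,t^i\mid w,z^i)\le D+O(1)$. Since $z$ determines $z^i$ and $s$,
$$H(t^i\mid w,z)\le H(t^i\mid w,z^i,s)\le D-\sigma_i+O(1).$$
We have $H(w)\le(\Lambda-N+1)D$ and $H(z)\le ND$. Lemma 3(c) therefore gives
$$\log|F|\le H(w)+H(z)+\sum_{i\ne i_0}H(t^i\mid w,z)\le(\Lambda+N)D-\sum_{i\ne i_0}\sigma_i+O(1).\tag{3}$$

For a second estimate, note that the vectors $z^1,\dots,z^N$ are independent given $f$. This holds because $X$ is a box and the path of agent $j$ depends only on $f$ and $z^j$. For any $k\ne i$, it follows that
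$$\sigma_i\ge H\bigl(s\mid f,(z^j)_{j\ne k}\bigr)=H(z^k\mid f).$$
Apply this with $k$ the cyclic successor of $i$, for each $i\ne i_0$. This accounts for all but one of the vectors $z^k$, and the remaining one has entropy at most $D$. Hence
$$\log|F|=H(f)+\sum_kH(z^k\mid f)\le(\Lambda+1)D+\sum_{i\ne i_0}\sigma_i.\tag{4}$$

Averaging (3) and (4) gives
$$\log|F|\le(\Lambda+N)D-\tfrac{N-1}{2}D+O(1).$$
There are $q^{d(\Lambda+N)}$ standard solutions, so each closed box contains an $O(q^{-d(N-1)/2})$ fraction of them. ∎

**Remark.** On $\mathcal R_2$ and $\mathcal R_3$, every path crosses a lane of each stage and so costs at least as much as a direct one. Staggering the starts then shows that $\gamma=O(1)$. With $n=|V|$, every vector on the front has an entry that is $O(n)$, since otherwise a direct solution would dominate it. Thus $\Delta\le\Gamma=O(n)$, and Theorem 1 gives certificates of size $O(n^{(N-1)(M-1)})$. Part (a) is therefore tight, and the exponent in part (b) is within a factor of four of the truth for $\mathcal R_3$.

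### E. Joint-Space Search

**Lemma 4.** If all cost entries are within a factor of two, label setting in the joint space expands $O(|V|^N\Gamma^{M-1})$ labels.

*Proof.* A state records the position of each agent and whether it has stopped. Process labels in lexicographic order. Discard a label if a known solution, or an expanded label at the same state, costs no more.

An expanded label has an entry at most $\Gamma$, since otherwise a solution found earlier would dominate it. All its entries are then at most $2\Gamma$. The labels expanded at one state are pairwise incomparable, so they differ in their first $M-1$ entries. ∎

## VIII. Numerical Results

The figures in this section are evaluations of the proved bounds. No experiments were run.

### A. Empty Maps

The table shows convoy grids with $J=0$, so all costs lie in $\{1,2\}$.

| $N$ | $M$ | $K$ | Map | Leaves of any box search, at least |
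|---|---|---|---|---|
| 4 | 2 | 15 | $64\times64$ | 816 |
| 8 | 2 | 15 | $128\times128$ | 170,544 |
| 10 | 2 | 25 | $260\times260$ | 52,451,256 |
| 6 | 3 | 10 | $126\times126$ | 9,018,009 |
| 10 | 3 | 12 | $250\times250$ | 86,394,844,900 |

### B. Box Search and Joint-Space Search

The next table combines Theorems 3 and 4 with Lemma 4. Here $n=|V|$, and $\tilde O$ hides logarithmic factors.

| Road | Bounds available | Leaves of any box search | Joint-space labels |
|---|---|---|---|
| $\mathcal R_1$ | split | $\Omega(q^{M(N-1)})$ | $\tilde O(q^{M-1})$ |
| $\mathcal R_1$ | $k$-team | $\Omega(q^{M(N-k)})$ | $\tilde O(q^{M-1})$ |
| $\mathcal R_2$ | split | $\Omega(n^{(N-1)(M-1)})$ | $O(n^{N+M-1})$ |
| $\mathcal R_3$ | split and weighted sums | $\Omega(n^{(N-1)(M-1)/4})$ | $O(n^{N+M-1})$ |
| $\mathcal R_4$ | split and weighted sums | $\Omega(q^{(N-1)(M-1)/2})$ | $\tilde O(q^{2(M-1)})$ |

On $\mathcal R_4$, six agents and two objectives already make joint-space search polynomially smaller than every box search with split and weighted-sum bounds.

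### C. Discussion: MO-CBS and CBS

It is observed in [1] that large maps tend to help CBS and hurt MO-CBS. Our bounds give a worst-case counterpart. For $M=1$, Theorem 1 gives certificates of size $O(\gamma^{N-1})$ on any map. For $M\ge2$, Corollary 1 shows growth with exponent $(N-1)(M-1)$ in the side length of the map, even though $\gamma=O(1)$.

## IX. Conclusion and Future Work

For fixed $N$ and $M$, the worst-case size of a box search is determined up to a constant factor by the spread and the conflict overhead. The product over agents that appears in the initialization of MO-CBS is essentially unavoidable in this class. On general graphs, its exponent is unchanged by split bounds or, up to logarithms, by approximation.

Two gaps remain. With weighted-sum bounds and constant conflict overhead, the worst-case exponent lies between $(N-1)(M-1)/4$ and $(N-1)(M-1)$. With $k$-team bounds, it lies between $M(N-k)$ and $M(N-1)$. The lower bounds do not apply to searches that constrain the team's total cost or discard solutions by exchange arguments, so these are natural directions for improving the worst case.
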